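# How Regular Is the Attention Forced by Symmetry? Bounds Independent of Length and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal equivariant sequence-to-sequence function is known to be a linear combination of its input vectors, with coefficients that depend on their inner products. This representation resembles self-attention, but it gives no control over the coefficients. In this paper, we prove that a $C^r$ function always has $C^{r-1}$ coefficients. Their derivatives of order $j-1$ are bounded by the derivatives of order $j$ of the function, with a constant that depends on neither the sequence length nor the embedding dimension. No rank condition is needed, and the loss of one derivative is optimal. We then write every Lipschitz equivariant function exactly as a scaled softmax average of its signed inputs, with a sharp scaling threshold. For functions that see their context through its empirical distribution, one set of coefficient functions serves all lengths.

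## 1 Introduction

Symmetry offers one explanation for the form of self-attention. Ma & Ying (2022) study functions $f(X,Z)$ of a sequence $X\in\mathbb R^{d\times n}$ and a "knowledge" matrix $Z\in\mathbb R^{d\times k}$. They prove that if $f(QX,QZ)=Qf(X,Z)$ for all orthogonal $Q$, then
$$
f(X,Z)=Xg_1(X^TX,Z^TX,Z^TZ)+Zg_2(X^TX,Z^TX,Z^TZ).\tag{1}
$$
With $Y=[X,Z]$, this reads $f(Y)=Yg(Y^TY)$, and $g$ plays the role of an attention matrix.

A model based on (1) has to learn $g$, so we would like a regular target to have regular coefficients. Formula (1) does not provide this. Finding $g$ means dividing by $Y$, and $Y$ is ill conditioned when the tokens are close to a degenerate configuration. The obvious choice $Y^\dagger f(Y)$ is discontinuous even when $f$ returns the first token. Moreover, $n$ and $d$ are both large in applications, so a useful estimate should not deteriorate with either.

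In this work, we show that the division can be done stably in all dimensions. If $f$ is $C^r$, we construct $g$ such that $G(Y)=g(Y^TY)$ is $C^{r-1}$ and
$$
\sup\|D^{j-1}G\|\le C_r\sup\|D^jf\|,\qquad 1\le j\le r.
$$
The constant $C_r$ is independent of $d$, $n$ and $k$. The estimate also has a local form, and $G$ depends linearly on $f$.

The proof first treats a fixed embedding dimension. It then removes the dependence on $d$ by reducing the $d$ equations $YG=f$ to $r+1$ randomly chosen ones. After stating the result, we apply it to softmax weights and to permutation equivariant functions.

## 2 Background and related work

### 2.1 Symmetries and the regularity of coefficients

Villar et al. (2021) proved the representation $f=Yg(Y^TY)$ and showed that polynomial functions have polynomial coefficients. The $C^\infty$ analogue follows from the theorem of Schwarz (1975) by a method of Malgrange; see Blum-Smith & Villar (2022). Gai et al. (2026) use the same representation for linear attention, and impose regularity of the coefficient as a separate hypothesis.

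For finite smoothness, the theorems of Whitney (1943), Rumberger (1998) and Barbançon (2008) express invariant functions through polynomial invariants. They divide the order of differentiability by a fixed factor, and they concern one group action at a time. The regularity of coefficients of isotropic tensor functions has been studied in continuum mechanics (Serrin, 1959; Man, 1994; Scheidler, 1996). For a general semialgebraic linear system, Fefferman & Luli (2019) characterize the right-hand sides that admit a $C^s$ solution.

We measure regularity in the tokens $Y$ rather than in the entries of $Y^TY$, and lose exactly one derivative. We know of no earlier bound on the derivatives of the coefficients that is uniform in the dimensions. Our proof does not use the theorems above.

### 2.2 Self-attention and notation

For a query $q$, an attention head whose keys and values are the columns of $Y$ returns $Y\operatorname{softmax}(Y^Tq)$ (Vaswani et al., 2017). We write $y_1,\dots,y_m$ for the columns of $Y\in\mathbb R^{d\times m}$.

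The Euclidean and Frobenius norms are denoted by $|\cdot|$, and the spectral norm by $\|\cdot\|$. For a vector or matrix valued function,
$$
\|D^jf(Y)\|=\sup_{|E_1|,\dots,|E_j|\le1}\|D^jf(Y)[E_1,\dots,E_j]\|.
$$
The expression $D^jf(AY)$ means the derivative of $f$ evaluated at $AY$.

## 3 Stable representations under orthogonal equivariance

### 3.1 Functions with values in the span of their inputs

We begin with a condition that is weaker than equivariance.

**Definition 1.** A function $f:\mathbb R^{d\times m}\to\mathbb R^d$ has the *span property* if $f(Y)\in\operatorname{range}Y$ for every $Y$.

**Proposition 1.** *For each integer $r\ge1$ there is a constant $C_r$ with the following property. For all $d$ and $m$, there is a linear operator $T$ that sends each $C^r$ function $f:\mathbb R^{d\times m}\to\mathbb R^d$ with the span property to a $C^{r-1}$ function $Tf:\mathbb R^{d\times m}\to\mathbb R^m$, such that $f(Y)=Y\,Tf(Y)$ and*
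$$
\|D^{j-1}Tf(Y)\|\le C_r\sup_{A\in\mathbb R^{d\times d},\ \|A\|\le C_r}\|D^jf(AY)\|,\qquad 1\le j\le r.\tag{2}
$$
*The operators for different $m$ are compatible. If $f'$ is such a function on $\mathbb R^{d\times m'}$, and $R\in\mathbb R^{m\times m'}$ satisfies $RR^T=I$, then*
$$
f(Y)=f'(YR)\ \text{ for all }Y\quad\Longrightarrow\quad Tf(Y)=R\,Tf'(YR).\tag{3}
$$

The proof is in Appendix A.

### 3.2 Equivariant functions with knowledge

Our main result is the following strengthening of (1).

**Proposition 2.** *Let $r\ge1$, and let $f:\mathbb R^{d\times n}\times\mathbb R^{d\times k}\to\mathbb R^{d\times n'}$ be a $C^r$ function with $f(QX,QZ)=Qf(X,Z)$ for all $X,Z$ and all orthogonal $Q$. Then (1) holds for all inputs, with continuous $g_1,g_2$ that depend linearly on $f$. As a function of $Y=[X,Z]$, the matrix $G=\binom{g_1}{g_2}$ is $C^{r-1}$ and satisfies*
$$
\|D^{j-1}G(Y)\|\le C_r\sup_{\|A\|\le C_r}\|D^jf(AY)\|,\qquad 1\le j\le r.\tag{4}
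$$
*The constant does not depend on $d$, $n$, $k$ or $n'$.*

*Proof.* We start with the reflection argument of Villar et al. (2021) and Ma & Ying (2022). If $u$ is a unit vector with $Y^Tu=0$, then $I-2uu^T$ fixes $Y$. It therefore fixes $f(Y)$, so $u^Tf(Y)=0$. Thus every column of $f$ has the span property.

Apply $T$ to each column and average with respect to Haar probability measure:
$$
G(Y)=\int_{O(d)}Tf(QY)\,dQ.
$$
Since $Qf(Y)=f(QY)=QY\,Tf(QY)$, we have $f=YG$. The function $G$ is invariant, and matrices with the same Gram matrix lie in the same orbit. Hence $G(Y)=g(Y^TY)$. The map $Y\mapsto Y^TY$ is proper, so $g$ is continuous on its image.

For a unit vector $v\in\mathbb R^{n'}$, linearity gives $(Tf)v=T(fv)$. Apply (2) to $fv$, average over $Q$, and take the supremum over $v$. This gives (4). ∎

The order of regularity in Proposition 2 cannot be improved.

**Proposition 3.** *Let $d,m\ge1$.*

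*(a) For each $r\ge1$ and $0<\beta\le1$, there is an equivariant $C^r$ function $\mathbb R^{d\times m}\to\mathbb R^d$ with no coefficient that is locally $C^{r-1,\beta}$. There is also a continuous equivariant function with no locally bounded coefficient.*

*(b) If $m\ge2$, there is a Lipschitz equivariant function with no continuous coefficient.*

*Proof.* For (a), let $r\ge0$ and $0<\alpha<\beta$. The function $f(Y)=|y_1|^{r-1+\alpha}y_1$, extended by zero, is equivariant and $C^r$. If $f=YG$, the first entry of $G(y_1,0,\dots,0)$ equals $|y_1|^{r-1+\alpha}$ for $y_1\ne0$. Near zero, this is unbounded when $r=0$ and is not $C^{r-1,\beta}$ when $r\ge1$.

For (b), take $f(Y)=|y_1|^2y_1/|Y|^2$ with $f(0)=0$. It is homogeneous of degree one and smooth away from zero, so it is Lipschitz. A continuous coefficient would give $f(Y)=\lim_{t\to0}f(tY)/t=YG(0)$, but $f$ is not linear. ∎

### 3.3 Softmax form of the coefficients

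Attention weights are positive and sum to one. We can achieve this exactly if each token is available with both signs. Put $\bar Y=[Y,-Y]$. We state the result for one element of the output sequence.

**Proposition 4.** *Let $f:\mathbb R^{d\times m}\to\mathbb R^d$ be orthogonal equivariant, with $|f(Y)-f(Y')|\le L\max_j|y_j-y_j'|$. Let $\lambda>L$.*

*(a) There is an equivariant query $q(Y)\in\mathbb R^d$ such that*
$$
f(Y)=\lambda\,\bar Y\operatorname{softmax}\big(\bar Y^Tq(Y)\big).
$$

*(b) If $f$ is $C^r$ with $r\ge1$, there are logits $\ell(Y^TY)\in\mathbb R^{2m}$, of class $C^{r-1}$ in $Y$, such that*
$$
f(Y)=\lambda\,\bar Y\operatorname{softmax}\big(\ell(Y^TY)\big).
$$

The proof is in Appendix B.

**Remark 1.** The threshold $\lambda>L$ is sharp in every dimension. For $f(Y)=Ly_1$ and $Y=(y_1,0,\dots,0)\ne0$, every softmax average of the columns of $\bar Y$ has norm less than $|y_1|$.

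## 4 Permutation equivariance across sequence lengths

Ma & Ying (2022) also refine their formula under permutation equivariance. That refinement treats each length separately and assumes that $X$ has full column rank, which forces $n\le d$. We remove both restrictions for functions whose $i$-th output is
$$
\Phi(x_i,Z,\mu_X),\qquad \mu_X=\frac1n\sum_{j=1}^n\delta_{x_j}.
$$
Unmasked softmax attention has this form; see Furuya et al. (2024).

**Proposition 5.** *Suppose that $(x,Z,X)\mapsto\Phi(x,Z,\mu_X)\in\mathbb R^d$ is orthogonal equivariant and $C^r$ for every $n$, where $r\ge1$. Then there are orthogonal invariant functions $a,b,\kappa$, independent of $n$, such that for every empirical measure $\mu$,*
$$
\Phi(x,Z,\mu)=a(x,Z,\mu)\,x+Z\,b(x,Z,\mu)+\int\kappa(x,y,Z,\mu)\,y\,d\mu(y).
$$
*At each length, the vector $\big(a,b,(\kappa(x,x_j,Z,\mu_X)/\sqrt n)_j\big)$ is $C^{r-1}$ and satisfies (4) in the variable $Y=[x,Z,X/\sqrt n]$.*

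*Proof.* Regard $\Phi$ as a function of $Y$, and let $G_n$ be its coefficient from Proposition 2. Write $G_n=(a,b,\kappa_1/\sqrt n,\dots,\kappa_n/\sqrt n)$. Averaging over $O(d)$ preserves (3).

First let $R$ permute the last $n$ columns. By (3), permuting the $x_j$ leaves $a,b$ unchanged and permutes the $\kappa_j$. In particular, equal tokens have equal $\kappa_j$.

Next let $R=\operatorname{diag}(I_{1+k},\,s^{-1/2}[I_n,\dots,I_n])$, with $s$ copies of $I_n$. Then $RR^T=I$, and $YR$ corresponds to the sequence repeated $s$ times. By (3), $a$ and $b$ are unchanged. The common new value $\kappa_j'$ on the copies of $x_j$ satisfies
$$
\kappa_j/\sqrt n=s^{-1/2}\cdot s\cdot\kappa_j'/\sqrt{ns},
$$
so $\kappa'_j=\kappa_j$.

Two sequences with the same empirical measure agree after repetition and permutation. Hence $a$, $b$ and $\kappa(x,x_j,Z,\mu_X):=\kappa_j$ are well defined. ∎

**Remark 2.** Suppose in addition that $\Phi$ is $L$-Lipschitz for the distance $(|x-x'|^2+|Z-Z'|^2+W_2(\mu,\mu')^2)^{1/2}$, where $W_2$ is the Wasserstein distance. Then (4) gives $a^2+|b|^2+\int\kappa^2d\mu\le C_r^2L^2$ at every length and in every dimension.

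## 5 Practical considerations

**Stability of attention matrices.** If the first two derivatives of an equivariant $C^2$ target are bounded, Proposition 2 gives it a bounded and Lipschitz attention matrix. Repeated or nearly dependent tokens do not affect these bounds. The derivatives of a particular target may grow with $n$ or $d$, but passing to its coefficients adds no further growth.

**Gap to trainable layers.** Our coefficients may depend on the whole input. The query in Proposition 4(a) need not be linear or continuous, and we claim no dimension-free derivative bound for the logits in Proposition 4(b). We have not optimized $C_r$.

## 6 Summary

We have shown that the attention-like representation of an orthogonal equivariant function costs exactly one derivative, with constants independent of the sequence length and the embedding dimension. For Lipschitz functions the weights can be put in softmax form. For functions of an empirical distribution, they can be chosen consistently across lengths. The optimal growth of $C_r$ with $r$ remains open.

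## References

- G. Barbançon. A Chevalley's theorem in class $C^r$. arXiv:0808.3513, 2008.
- B. Blum-Smith and S. Villar. Machine learning and invariant theory. arXiv:2209.14991, 2022.
- C. Fefferman and G. K. Luli. Solutions to a system of equations for $C^m$ functions. arXiv:1902.03691, 2019.
- T. Furuya, M. V. de Hoop and G. Peyré. Transformers are universal in-context learners. arXiv preprint, 2024.
- K. Gai, X. Li and S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.
- N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.
- C. Ma and L. Ying. Why self-attention is natural for sequence-to-sequence problems? A perspective from symmetries. arXiv preprint, 2022.
- C.-S. Man. Remarks on the continuity of the scalar coefficients in the representation $H(A)=\alpha I+\beta A+\gamma A^2$ for isotropic tensor functions. *J. Elasticity* 34, 1994.
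- M. Rumberger. Finitely differentiable invariants. *Math. Z.* 229, 1998.
- M. Scheidler. Smoothness of the scalar coefficients in representations of isotropic tensor-valued functions. *Math. Mech. Solids* 1, 1996.
- G. W. Schwarz. Smooth functions invariant under the action of a compact Lie group. *Topology* 14, 1975.
- J. Serrin. The derivation of stress-deformation relations for a Stokesian fluid. *J. Math. Mech.* 8, 1959.
- J. Sjöstrand and M. Zworski. Elementary linear algebra for advanced spectral problems. *Ann. Inst. Fourier* 57, 2007.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- S. Villar, D. W. Hogg, K. Storey-Fisher, W. Yao and B. Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. *NeurIPS*, 2021.
- M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1, 2008.
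- H. Weyl. *The Classical Groups*. Princeton University Press, 1946.
- H. Whitney. Differentiable even functions. *Duke Math. J.* 10, 1943.

## Appendix A. Proof of Proposition 1

Fix $r\ge1$. We denote the rows of $Y$ by $\xi_1^T,\dots,\xi_d^T$, and put $f_t(Y)=f(tY)/t$ for $t>0$.

We will use a standard fact, known as Hestenes' lemma. Suppose a function is $C^s$ outside a closed set $\Sigma$, and its derivatives of orders $0,\dots,s$ tend to zero at every boundary point of $\Sigma$. Then its extension by zero is $C^s$, and these derivatives vanish on $\Sigma$. To see this, take a segment starting in $\Sigma$ and apply the mean value inequality from its last point in $\Sigma$.

### A.1 Uniqueness and polynomial solutions

Suppose $f=Yg$ with $g$ continuous, and let $u$ be a unit vector with $Y^Tu=0$. Then $u^Tf(Y+\tau uv^T)=\tau v^Tg(Y+\tau uv^T)$, so
$$
v^Tg(Y)=\lim_{\tau\to0}\tau^{-1}u^Tf(Y+\tau uv^T)\qquad\text{for all }v\in\mathbb R^m.\tag{5}
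$$

**Lemma 1.** *Let $z(Y,p)\in\mathbb R^m$ be $C^s$, where $p$ is a parameter and $s<d$. If $Yz=0$ identically, then all derivatives of $z$ of order at most $s$ vanish at $Y=0$. In particular, a polynomial $z(Y)$ of degree less than $d$ with $Yz=0$ is zero.*

*Proof.* By (5), $z$ vanishes on each subspace $\{\xi_a=0\}$. A partial derivative of order less than $d$ involves no variable from some row $a$, so it also vanishes on $\{\xi_a=0\}$. ∎

Next we use the classical polarization operators $\Delta_{ba}=\xi_b\cdot\nabla_{\xi_a}$ (Weyl, 1946) and a highest weight argument. Define
$$
\mathcal Df=\sum_{a=1}^d\nabla_{\xi_a}f_a\in\mathbb R^m,\qquad \mathcal Ef=Y\mathcal Df,\qquad\text{so that}\quad(\mathcal Ef)_b=\sum_a\Delta_{ba}f_a.
$$

**Lemma 2.** *There is a univariate polynomial $\pi$, depending only on $d$ and $r$, such that $\mathcal E\pi(\mathcal E)f=f$ for every polynomial $f$ of degree at most $r+1$ with the span property, for every $m$.*

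*Proof.* Let $\mathcal W$ be the finite-dimensional space of such polynomials for $m=d$. The operator $\mathcal E$ maps $\mathcal W$ to itself. We show that its kernel $\mathcal W_0$ is zero.

For invertible $A$, put $F^A(Y)=A^{-1}F(AY)$. The chain rule gives $\mathcal E(F^A)=(\mathcal EF)^A$, so $F\mapsto F^A$ preserves $\mathcal W_0$. Differentiating along $A=I+\tau e_be_c^T$ shows that $\mathcal W_0$ is preserved by the operators
$$
(N_{bc}F)_a=\Delta_{cb}F_a-\delta_{ab}F_c,\qquad b>c.
$$
To a monomial in component $a$ with degree $\nu_i$ in $\xi_i$, assign the weight $\sum_i i\nu_i-a$. Each $N_{bc}$ lowers this weight, so all sufficiently long products of these operators vanish on $\mathcal W$. If $\mathcal W_0\ne0$, it therefore contains some $F\ne0$ that is killed by every $N_{bc}$. In particular, $\Delta_{ia}F_a=F_i$ whenever $a>i$.

Let $i$ be the least index with $F_i\ne0$. Then
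$$
0=(\mathcal EF)_i=(\Delta_{ii}+d-i)F_i.
$$
The operator $\Delta_{ii}$ multiplies each monomial by its degree in $\xi_i$. Hence $i=d$, and $F_d$ is independent of $\xi_d$. The span property gives $F_d=0$ when $\xi_d=0$, a contradiction.

Thus $\mathcal E$ is invertible on $\mathcal W$, and its inverse is a polynomial $\pi(\mathcal E)$. For general $m$, fix $Y$ and put $F(A)=f(AY)$. Then $F\in\mathcal W$ and $(\mathcal E^lF)(A)=(\mathcal E^lf)(AY)$ for all $l$. Evaluating at $A=I$ finishes the proof. ∎

### A.2 A fixed embedding dimension

**Lemma 3.** *There are linear operators $S_d$, defined for every $m$ on $C^r$ functions with the span property, such that $f=YS_df$ and the following hold.*

*(a) Let $f(Y,p)$ be jointly $C^r$, with $p$ in an open subset of any Euclidean space, and with the span property for each $p$. Then $g(\cdot,p)=S_df(\cdot,p)$ is jointly $C^{r-1}$, and*
$$
\|D^{j-1}g(Y,p)\|\le C\sup_{\|A\|\le C}\|D^jf(AY,p)\|,\qquad 1\le j\le r.
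$$
*Here derivatives are taken in $(Y,p)$, and $C$ depends only on $d$ and $r$.*

*(b) Polynomials of degree at most $r+1$ are sent to polynomials of degree at most $r$.*

*(c) The operators satisfy (3), and $S_df_t(Y)=S_df(tY)$.*

*Proof.* We use induction on $d$, starting with $S_0=0$. In this proof, constants depend only on $d$ and $r$.

*Step 1: removing the Taylor part at zero.* Choose $\psi\in C_c^\infty(\mathbb R^{d\times d})$ with $\int\psi(A)P(A)\,dA=P(I)$ for all polynomials $P$ of degree at most $r+1$. A bump function times a suitable polynomial has this property. Put
$$
Mf(Y,p)=\int\psi(A)f(AY,p)\,dA,\qquad g_0=\mathcal D\pi(\mathcal E)Mf,\qquad h=f-Yg_0=f-\mathcal E\pi(\mathcal E)Mf.
$$
With $A_\tau=I+\tau e_ae_b^T$, a change of variables gives
$$
\Delta_{ba}Mf(Y,p)=\int\frac{d}{d\tau}\Big|_{\tau=0}\Big[\psi(AA_\tau^{-1})(\det A_\tau)^{-d}\Big]f(AY,p)\,dA.
$$
By iteration, each $\mathcal E^lMf$ is an integral of $f(AY,p)$ against a smooth, compactly supported matrix kernel that depends only on $d,r,l$. Therefore $g_0$ is $C^{r-1}$, $h$ is still $C^r$, and
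$$
\|D^{j-1}g_0(Y,p)\|+\|D^jh(Y,p)\|\le C\sup_{\|A\|\le C}\|D^jf(AY,p)\|.\tag{6}
$$
The function $h$ has the span property. By Lemma 2, it is zero when $f$ is a polynomial in $Y$ of degree at most $r+1$.

The Taylor polynomial of degree $r$ of $f$ at $(0,p_0)$ also has the span property. Indeed, $Y^Tu=0$ implies $u^Tf(\tau Y,p_0+\tau(p-p_0))=0$ for all small $\tau$. Subtracting this polynomial from $f$ does not change $h$, so $h=o((|Y|+|p-p_0|)^r)$. It follows that
$$
D^lh(0,p)=0,\qquad 0\le l\le r.\tag{7}
$$

*Step 2: eliminating one row.* For $\eta\in\mathbb R^{(d-1)\times m}$, $\zeta\in\mathbb R^m$ and $\gamma\in\mathbb R^{d-1}$, put
$$
\Psi(\eta,\zeta,\gamma)=\begin{pmatrix}\eta+\gamma\zeta^T\\ \zeta^T\end{pmatrix},\qquad h'(\eta;\zeta,\gamma,p)=[I,-\gamma]\,h(\Psi(\eta,\zeta,\gamma),p).
$$
Since $[I,-\gamma]\Psi=\eta$, the function $h'$ has the span property in $\eta$. Let $g'=S_{d-1}h'$.

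Suppose $\xi_d\ne0$, and let $Y_0$ consist of the first $d-1$ rows of $Y$. Evaluate $g'$ at
$$
\zeta=\xi_d,\qquad\gamma=Y_0\zeta/|\zeta|^2,\qquad\eta=Y_0-\gamma\zeta^T,
$$
and set
$$
g^{(d)}=g'+(h_d-\zeta^Tg')\,\zeta/|\zeta|^2.
$$
Because $\eta\zeta=0$, we have $\eta g^{(d)}=h'$. Also $\zeta^Tg^{(d)}=h_d$, so $Yg^{(d)}=h$. Define $g^{(a)}$ on $\{\xi_a\ne0\}$ in the same way.

On $\{Y\ne0\}$, choose a partition of unity $\theta_1,\dots,\theta_d$ consisting of fixed smooth functions of the ratios $|\xi_b|^2/|Y|^2$, with $\theta_a$ supported where $|\xi_a|^2\ge|Y|^2/(2d)$. Define
$$
\hat g=\sum_a\theta_ag^{(a)}\quad(Y\ne0),\qquad \hat g(0,p)=0,\qquad S_df=g_0+\hat g.
$$
Then $f=YS_df$. Part (b) holds because $h=0$ in that case.

Part (c) holds for $g_0$ by the chain rule. For $\hat g$, note that $\gamma$ and $\theta_a$ are unchanged by $Y\mapsto tY$ and by $Y\mapsto YR$. The pair $(\eta,\zeta)$ becomes $(t\eta,t\zeta)$ or $(\eta R,R^T\zeta)$, respectively. So (c) follows from the induction hypothesis and the formula for $g^{(a)}$.

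*Step 3: estimates.* We claim that for $Y\ne0$ and $0\le i<j\le r$,
$$
\|D^i\hat g(Y,p)\|\le C|Y|^{j-1-i}\mu,\qquad \mu=\sup_{\|A\|\le C}\|D^jh(AY,p)\|.\tag{8}
$$
By dilating $(Y,p)$ and using (c), we may assume $|Y|=1$. It suffices to consider the term $\theta_dg^{(d)}$ on the support of $\theta_d$, where $|\gamma|\le\sqrt{2d}$.

The inductive estimate for $g'$ involves $h$ only at the points $\Psi(A'\eta,\zeta,\gamma)$ with $\|A'\|\le C$. These have the form $AY$ with $\|A\|\le C$. By (7) and Taylor's formula along $\tau\mapsto\tau AY$, the derivatives of $h$ of orders $0,\dots,j$ are at most $C\mu$ at these points. By the chain rule, the same is true for $h'$. Hence the derivatives of $g'$ of orders $0,\dots,j-1$ are at most $C\mu$.

The functions $\theta_d$, $\gamma$, $\eta$, $\zeta$ and $\zeta/|\zeta|^2$ have derivatives at $Y$ that are bounded independently of $m$. This proves (8).

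For $j=r$, (7) shows that $\mu\to0$ as $(Y,p)\to(0,p_0)$. By Hestenes' lemma, $\hat g$ is $C^{r-1}$, with vanishing derivatives at $Y=0$. Combining (6) with (8) for $i=j-1$ proves (a). ∎

### A.3 Reduction to $r+1$ equations

Set $K=r+1$. If $d\le K$, Lemma 3 proves Proposition 1, so we assume $d>K$. **From now on, no constant depends on $d$ or $m$.**

Let $\sigma_1\le\dots\le\sigma_d$ be the eigenvalues of $(YY^T)^{1/2}$, and put
$$
\delta(Y)=\sigma_K,\qquad\Sigma=\{Y:\delta(Y)=0\},\qquad\tilde g=S_df.
$$
On $\Sigma$, the solution $\tilde g$ already satisfies the desired estimate.

**Lemma 4.** *Let $Y_*\in\Sigma$.*

*(a) We have $\|D^{j-1}\tilde g(Y_*)\|\le C\|D^jf(Y_*)\|$ for $1\le j\le r$.*

*(b) There is a polynomial $P_*$ of degree at most $r$ that agrees with $\tilde g$ to order $r-1$ at $Y_*$, such that all derivatives of $f-YP_*$ of order at most $r$ vanish at $Y_*$.*

*Proof.* Choose $U\in\mathbb R^{d\times K}$ with orthonormal columns and $U^TY_*=0$. Use the orthogonal coordinates $\eta=U^TY$ and $p=(I-UU^T)Y$. Both $\tilde g$ and $S_K(U^Tf)$ solve $\eta g=U^Tf$. By Lemma 1, they agree to order $r-1$ at $\eta=0$. Lemma 3(a) at $\eta=0$ now gives (a).

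For (b), let $P$ be the Taylor polynomial of $\tilde g$ of degree $r-1$ at $Y_*$. The function $h=f-YP=Y(\tilde g-P)$ is $C^r$ and vanishes to order $r-1$ at $Y_*$. Thus $h(Y_*+E)=H(E)+o(|E|^r)$, where $H$ is a homogeneous polynomial of degree $r$.

If $Y_*^Tu=0$, then $u^Th(Y_*+E)=u^TE(\tilde g-P)=o(|E|^r)$. So $H$ takes values in the range of $Y_*$. We can therefore take $P_*(Y)=P(Y)+Y_*^\dagger H(Y-Y_*)$. ∎

Away from $\Sigma$, we border $Y$ with $K$ extra columns. This is a version of the Schur complement method for Grushin problems (Sjöstrand & Zworski, 2007).

Let $\Omega$ be the open set of pairs $(Y,V)$, with $V\in\mathbb R^{d\times K}$, for which $V$ has rank $K$ and $\Lambda=YY^T+VV^T$ is invertible. On $\Omega$, define
$$
U=\Lambda^{-1}V,\qquad W=V(U^TV)^{-1},\qquad\eta=U^TY,
$$
$$
F(\eta';Y,V)=U^Tf\big(Y+W(\eta'-\eta)\big),\qquad\eta'\in\mathbb R^{K\times m}.
$$
Since $U^T(Y+W(\eta'-\eta))=\eta'$, the function $F$ has the span property in $\eta'$. Put
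$$
g'=(S_KF)(\eta;Y,V),\qquad\mathcal Gf(Y,V)=g'+Y^T\Lambda^{-1}\big(f(Y)-Yg'\big).
$$

**Lemma 5.** *The function $\mathcal Gf$ is $C^{r-1}$ on $\Omega$, and $Y\mathcal Gf=f$. If $P$ is a polynomial of degree at most $r$, then $\mathcal G(YP)=P$. Suppose moreover that*
$$
|V|\le\epsilon^{-1},\quad V^TV\succeq\epsilon^2I,\quad\Lambda\succeq\epsilon^2I,\quad|Y^Tv|\le8|v|\ \text{ for all }v\in\operatorname{range}V.\tag{9}
$$
*Then, for $0\le i\le r-1$ and with $C=C(r,\epsilon)$,*
$$
\|D^i\mathcal Gf(Y,V)\|\le C\max_{0\le l\le i+1}\ \sup_{\|A\|\le C,\ |AY-Y|\le C}\|D^lf(AY)\|.
$$

*Proof.* Regularity follows from Lemma 3(a). We have $U^T(f-Yg')=0$ and $YY^T\Lambda^{-1}=I-VU^T$, which give $Y\mathcal Gf=f$.

If $f=YP$, then $S_KF$ and $P(Y+W(\eta'-\eta))$ both solve $\eta'g=F$. Both are polynomials in $\eta'$ of degree at most $r<K$, so they coincide by Lemma 1. Thus $g'=P(Y)$ and $\mathcal Gf=P$.

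For the estimate, put $\hat Y=[Y,V]$, $J=\Lambda^{-1}\hat Y$ and $\Pi=\hat Y^T\Lambda^{-1}\hat Y$. By (9), $\|\Lambda^{-1}\|\le\epsilon^{-2}$, $\|J\|\le\epsilon^{-1}$ and $\|\Pi\|\le1$. The derivatives with respect to $\hat Y$ in a direction $E$ are
$$
\begin{aligned}
D\Lambda^{-1}[E]&=-\Lambda^{-1}EJ^T-JE^T\Lambda^{-1},\\
DJ[E]&=\Lambda^{-1}E(I-\Pi)-JE^TJ,\\
D\Pi[E]&=(I-\Pi)E^TJ+J^TE(I-\Pi).
\end{aligned}
$$
By iteration, all derivatives of $J$ and $\Pi$ of order at most $r$ are bounded by $C(r,\epsilon)$, however large $Y$ is. The matrices $U$ and $\Lambda^{-1}Y$ are blocks of $J$. The matrices $\eta$, $U^TV$ and $Y^T\Lambda^{-1}Y$ are blocks of $\Pi$.

For $v\in\operatorname{range}V$, the Cauchy–Schwarz inequality and (9) give
$$
|v|^4\le(v^T\Lambda v)(v^T\Lambda^{-1}v)\le(64+\epsilon^{-2})|v|^2\,v^T\Lambda^{-1}v.
$$
Hence $U^TV\succeq\epsilon^2(64+\epsilon^{-2})^{-1}I$, and $W$ and its derivatives are bounded too. Each of $U,W,\eta$ has $K$ rows or $K$ columns, so their bounds also hold in Frobenius norm.

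Now apply Lemma 3(a) to $F$, with parameter $(Y,V)$. The resulting estimate involves $f$ only at the points
$$
Y+W(A'-I)\eta=\big(I+W(A'-I)U^T\big)Y,\qquad\|A'\|\le C.
$$
These have the form $AY$ with $\|A\|\le C$ and $|AY-Y|\le C$. The chain rule gives the claimed bound for $g'$. The product rule then gives it for $\mathcal Gf=g'+(\Lambda^{-1}Y)^Tf-(Y^T\Lambda^{-1}Y)g'$. ∎

### A.4 A random choice of the extra columns

We need a choice of $V$ that satisfies (9) and varies smoothly with $Y$. We obtain it from a Gaussian sketch of the small singular directions, in the spirit of randomized range finders (Halko et al., 2011).

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. For a matrix $Y$ of any size, put
$$
B_t(Y)=\chi\big((YY^T)^{1/2}/t\big),\qquad s_t(Y)=|B_t(Y)|^2=\sum_i\chi(\sigma_i/t)^2.
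$$

**Lemma 6.** *The map $B_t$ is smooth. For $l\ge1$, its $l$-th derivative, with values measured in Frobenius norm, is at most $C_lt^{-l}$. The same bound holds for $B_t/|B_t|$ where $|B_t|\ge1$. It also holds for $\rho(s_t)$, if $\rho$ is a fixed smooth function that is constant for large arguments.*

*Proof.* We use the standard Fourier argument for matrix functions. By scaling, take $t=1$. Since $\chi$ is even, $B_1$ is the upper left block of
$$
\chi(H)=\int\hat\chi(\tau)e^{\mathrm i\tau H}d\tau,\qquad H=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.
$$
By Duhamel's formula, the derivative of $e^{\mathrm i\tau H}$ in directions $H_1,\dots,H_l$ is a sum of $l!$ integrals over simplices of volume $|\tau|^l/l!$. Each integrand is a product of unitary matrices and the $H_i$. So the derivative has Frobenius norm at most $|\tau|^l\prod_i|H_i|$. The first claim follows because $\hat\chi$ decays rapidly.

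The map $x\mapsto x/|x|$ has dimension-free derivative bounds on $\{|x|\ge1\}$, which gives the second claim. Finally, $\|D^ls_1\|\le C_l(1+|B_1|)$, and the derivatives of $\rho(s_1)$ vanish where $|B_1|$ is large. ∎

Let $\mathcal O=\{Y:1<\delta(Y)<4,\ s_1(Y)<K\}$. On this open set, $|B_4|^2\ge K$. Define
$$
B=B_1+B_4/|B_4|,\qquad V=B\Gamma,
$$
where $\Gamma\in\mathbb R^{d\times K}$ has independent standard Gaussian entries. Then $|B|\le\sqrt K+1$. The range of $B$ lies in the spectral subspace $\{\sigma\le8\}$, so the last condition in (9) always holds.

**Lemma 7.** *There is $\epsilon=\epsilon(r)>0$ such that, for every $Y\in\mathcal O$, with probability at least $1/2$,*
$$
|V|\le(2\epsilon)^{-1},\qquad V^TV\succeq4\epsilon^2I,\qquad YY^T+VV^T\succeq4\epsilon^2I.
$$

*Proof.* A nonzero centered Gaussian vector $z$ satisfies $\mathbb P(|z|^2\le\alpha\,\mathbb E|z|^2)\le\sqrt{e\alpha}$. To check this, normalize the covariance eigenvalues $a_i$ to sum to one, and apply Markov's inequality with
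$$
\mathbb Ee^{-|z|^2/(2\alpha)}=\prod_i(1+a_i/\alpha)^{-1/2}\le\sqrt\alpha.
$$

Consider at most $K$ independent centered Gaussian vectors $z_i$. Suppose that $\mathbb E|Pz_i|^2\ge1/K$ for every orthogonal projector $P$ whose kernel has dimension less than $K$. Their Gram determinant is the product of the squared distances from each $z_i$ to the span of its predecessors. By conditioning and a union bound, it is at least some $c(K)>0$ with probability at least $7/8$. We apply this to two families.

The first family consists of the columns of $V$. For $P$ as above, the relevant expectation is
$$
\operatorname{tr}(PB^2)\ge\frac{\operatorname{tr}(PB_4^2)}{|B_4|^2}\ge1-\frac{K-1}{|B_4|^2}\ge\frac1K.
$$

For the second family, let $u_1,\dots,u_l$ be an orthonormal basis of the spectral subspace $\{\sigma\le1\}$. Here $l<K$. On this subspace, $B$ acts as the scalar $\beta=1+1/|B_4|$. So the vectors $V^Tu_i$ are independent with law $N(0,\beta^2I_K)$, and they also satisfy the condition.

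Finally, $\mathbb E|V|^2=K|B|^2$, so $|V|\le C$ with probability at least $7/8$. All three events hold with probability at least $5/8$. In that case, the upper bound on $|V|$ and the two determinant bounds give $V^TV\succeq c^2I$ and $|V^Tu'|\ge c|u'|$ for all $u'\in\operatorname{span}(u_i)$, with $c=c(r)>0$.

Write any $u\in\mathbb R^d$ as $u'+u''$, with $u''$ orthogonal to this span. Then $|u''|\le|Y^Tu|$ and $c|u'|\le|V^Tu|+C|u''|$. This gives the lower bound on $YY^T+VV^T$. ∎

Fix this $\epsilon$ and define the cutoff
$$
w(Y,V)=\chi(4\epsilon^2|V|^2)\,\chi\big(4s_\epsilon(V^T)\big)\,\chi\big(4s_\epsilon([Y,V])\big).
$$
It equals $1$ on the event in Lemma 7. On its support both values of $s_\epsilon$ are at most $1/2$, so the first three conditions in (9) hold there. Its derivatives are bounded by Lemma 6. In particular, $w\,\mathcal Gf$ extends by zero to a $C^{r-1}$ function of all $(Y,V)$. For $Y\in\mathcal O$, put
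$$
T_1f(Y)=\frac{\mathbb E\,(w\,\mathcal Gf)(Y,B(Y)\Gamma)}{\mathbb E\,w(Y,B(Y)\Gamma)}.
$$
The denominator is at least $1/2$. By Lemma 5, $YT_1f=f$, and $T_1(YP)=P$ whenever $\deg P\le r$.

The support of $w$ is bounded in $V$, so the derivatives of both integrands are bounded, locally in $Y$, by polynomials in $|\Gamma|$. We may therefore differentiate under the expectations.

Fix unit directions of differentiation. Each term in the chain rule is bounded by a derivative of $w\,\mathcal Gf$ or of $w$, times at most $r-1$ factors $1+|H\Gamma|$. Here each $H$ is a derivative of $B$ in some of the fixed directions. It is deterministic, and $|H|\le C$ by Lemma 6. The variable $|H\Gamma|^2$ is a nonnegative combination of squared standard Gaussians with total weight $K|H|^2$. By Minkowski's inequality, its moments are bounded independently of $d$. Hölder's inequality and Lemma 5 now give, for $0\le i\le r-1$,
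$$
\|D^iT_1f(Y)\|\le C\max_{0\le l\le i+1}\ \sup_{\|A\|\le C,\ |AY-Y|\le C}\|D^lf(AY)\|.\tag{10}
$$

### A.5 Combining the scales

*Definition of $T$.* Choose a smooth nonincreasing function $\rho$ that equals $1$ on $(-\infty,K-\frac23]$ and $0$ on $[K-\frac13,\infty)$. For $t\in2^{\mathbb Z}$, put
$$
\omega_t=\rho(s_t)-\rho(s_{2t}).
$$
The quantity $s_t$ is nondecreasing in $t$. It is at least $K$ if $\delta\le t$, and at most $K-1$ if $\delta\ge2t$. Therefore $\sum_t\omega_t=1$ outside $\Sigma$.

On the support of $\omega_t$ we have $s_t\le K-\frac13$ and $s_{2t}\ge K-\frac23$. Thus $t<\delta(Y)<4t$ and $Y/t\in\mathcal O$ there, and each $Y$ lies in at most two supports. Define
$$
Tf(Y)=\sum_{t\in2^{\mathbb Z}}\omega_t(Y)\,(T_1f_t)(Y/t)\quad(Y\notin\Sigma),\qquad Tf(Y)=\tilde g(Y)\quad(Y\in\Sigma).
$$
This operator is linear, and $YTf=f$. Outside $\Sigma$, the function $Tf$ is $C^{r-1}$, and $T(YP)=P$ whenever $\deg P\le r$.

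*The estimate outside $\Sigma$.* For a sufficiently large constant $C_0=C_0(r)\ge\sqrt K$, let
$$
\mathcal N(Y)=\{AY:\ \|A\|\le C_0,\ |AY-Y|\le C_0\,\delta(Y)\}.
$$
This set is convex. Let $h$ be any $C^r$ function with the span property. Rescaling (10) and applying Lemma 6 to $\omega_t$, we obtain
$$
\|D^{j-1}Th(Y)\|\le C\max_{0\le l\le j}\ \delta(Y)^{l-j}\sup_{\mathcal N(Y)}\|D^lh\|,\qquad Y\notin\Sigma,\quad1\le j\le r.\tag{11}
$$

It remains to remove the negative powers of $\delta$. Fix $Y\notin\Sigma$ and $j$, and put $\mu=\sup_{\mathcal N(Y)}\|D^jf\|$. Let the columns of $U_0$ be orthonormal eigenvectors for $\sigma_1,\dots,\sigma_K$. The matrix $Y_*=(I-U_0U_0^T)Y$ satisfies $|Y-Y_*|\le\sqrt K\,\delta(Y)$, so it belongs to $\Sigma\cap\mathcal N(Y)$.

Let $P$ be the Taylor polynomial of $\tilde g$ of degree $j-1$ at $Y_*$. By Lemma 4(a), $\|D^{j-1}P\|\le C\mu$. The function
$$
h(Y')=f(Y')-Y'P(Y')=Y'(\tilde g-P)(Y')
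$$
vanishes to order $j-1$ at $Y_*$. Since $D^jP=0$, we have $\|D^jh\|\le\mu+j\|D^{j-1}P\|\le C\mu$ on $\mathcal N(Y)$. Taylor's formula then gives $\|D^lh\|\le C\mu\,\delta(Y)^{j-l}$ on $\mathcal N(Y)$ for $0\le l\le j$. Using $Tf=P+Th$ and (11), we conclude that
$$
\|D^{j-1}Tf(Y)\|\le C\sup_{\mathcal N(Y)}\|D^jf\|,\qquad Y\notin\Sigma.\tag{12}
$$

*Regularity across $\Sigma$.* Let $Y_*$ now be any boundary point of $\Sigma$, and take $P_*$ from Lemma 4(b). As $Y\to Y_*$ from outside $\Sigma$, the sets $\mathcal N(Y)$ shrink to $Y_*$. Applying (12) to $f-YP_*$ shows that the derivatives of $Tf-P_*$ of orders $0,\dots,r-1$ tend to zero at $Y_*$. The same therefore holds for $Tf-\tilde g$.

By Hestenes' lemma, $Tf$ is $C^{r-1}$ everywhere and agrees with $\tilde g$ to order $r-1$ on $\Sigma$. Lemma 4(a) and (12) together give (2).

*Compatibility.* Replacing $Y$ by $YR$, with $RR^T=I$, does not change $YY^T$. It therefore leaves $\delta$, $B$, $\omega_t$, $w$, $\Lambda$, $U$ and $W$ unchanged, and it replaces $\eta$ by $\eta R$. By Lemma 3(c), relation (3) holds for $g'$. It then holds for $\mathcal G$ by its defining formula, and hence for $T$ outside $\Sigma$. On $\Sigma$, it is Lemma 3(c) for $S_d$. This completes the proof of Proposition 1. ∎

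## Appendix B. Proof of Proposition 4

*Part (a).* For a unit vector $u$, compare $f$ at $Y$ and at $(I-2uu^T)Y$. Equivariance and the Lipschitz condition give
$$
|u^Tf(Y)|\le L\,\|Y^Tu\|_\infty.\tag{13}
$$
By homogeneity, this holds for all $u$. In particular, $f$ has the span property.

We now use the mean parametrization of an exponential family (see Wainwright & Jordan, 2008). Let $\phi(z)=\log\sum_{j=1}^m2\cosh z_j$. Then $\phi(z)\ge\|z\|_\infty$, $\|\nabla\phi(z)\|_1<1$, and
$$
Y\nabla\phi(z)=\bar Y\operatorname{softmax}(z,-z).\tag{14}
$$
The Hessian of $\phi$ is the covariance of a distribution with positive mass at every $\pm e_j$, so it is positive definite.

By (13), the function $q\mapsto\lambda\phi(Y^Tq)-q^Tf(Y)$ is at least $(\lambda-L)\|Y^Tq\|_\infty$. It is thus coercive and strictly convex on $\operatorname{range}Y$, and has a unique minimizer $q(Y)$ there. Its gradient lies in $\operatorname{range}Y$, so the gradient vanishes at the minimizer:
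$$
f(Y)=\lambda Y\nabla\phi\big(Y^Tq(Y)\big).\tag{15}
$$
Uniqueness gives $q(QY)=Qq(Y)$. Together with (14), this proves (a).

*Part (b).* If $\|v\|_1<1$, the function $\phi(z)-v^Tz$ is coercive and strictly convex. Hence $\nabla\phi$ is a bijection from $\mathbb R^m$ onto the open unit $\ell_1$ ball. By the inverse function theorem, it is a smooth diffeomorphism. It therefore suffices to find an invariant $C^{r-1}$ coefficient $\bar G$ with $\|\bar G\|_1<\lambda$ everywhere. We can then take $\ell=(z,-z)$ with $z=(\nabla\phi)^{-1}(\bar G/\lambda)$.

Let $G$ be the coefficient from Proposition 2. If $\operatorname{rank}Y<d$, then (5) and the Lipschitz condition give $|v^TG(Y)|\le L\|v\|_\infty$ for all $v$. Thus $\|G(Y)\|_1\le L$ at these points, and the two open sets
$$
\{Y:\|G(Y)\|_1<\lambda\}\qquad\text{and}\qquad\{Y:\operatorname{rank}Y=d\}
$$
cover $\mathbb R^{d\times m}$.

On the second set, $Y\nabla^2\phi\,Y^T$ is positive definite. The implicit function theorem applied to (15) shows that $q$ is $C^r$ there. So $\lambda\nabla\phi(Y^Tq)$ is a $C^r$ coefficient on that set, with $\ell_1$ norm less than $\lambda$.

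Combine this coefficient with $G$ by a smooth partition of unity subordinate to the cover, and average the result over $O(d)$. Both operations preserve the identity $f=YG$, the $C^{r-1}$ regularity and the strict norm bound. The result is the required $\bar G$. ∎
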